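# Local Model Misspecification in Offline Reinforcement Learning Need Not Leave an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the safe policy improvement theorem of Dong, Flet-Berliac, Nie and Brunskill (2023). Their regret bound contains the term $H^2\epsilon_\rho$, where $H$ is the effective horizon and $\epsilon_\rho$ is the model's total variation error along the comparator policy. This term does not shrink with the sample size $n$. We show that relative errors leave no such floor. Suppose the value class is realizable, the comparator is covered, and some model is correct up to a factor $e^{\beta}$ wherever the comparator can go. Then the regret vanishes, without any estimate of the data distribution. The rate is the optimal $\sqrt{H/n}$ for $\beta$ up to order $H^{-1/2}$. Beyond that threshold it is $n^{-\Theta(1/(H\beta^2))}$, and a lower bound matches the order of the exponent. For arbitrary errors, we replace total variation by squared Hellinger distance and prove that the resulting term is unavoidable.

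## 1 Introduction

Offline reinforcement learning (RL) seeks better decisions from logged experience when new experiments are expensive. Dynamics models are useful for this purpose, but a practical model class is seldom accurate everywhere.

Dong et al. (2023) showed that accuracy along the comparator policy is enough. Write $H=1/(1-\gamma)$ and measure returns in units of $V_{\max}$. Their Theorem 4 bounds the regret against any policy $\pi$ in the class by

$$6H^2\epsilon_\rho(\pi)+H\epsilon_\mu(\pi)+2H\zeta\,\mathrm{TV}(\hat\mu,\mu)+4H\sqrt{\zeta\iota/n}+H\epsilon_V(\hat T,\hat\pi).\tag{1}$$

The five terms account for model error, missing coverage, error in the estimated data distribution, sampling noise and value-class error. The first persists with infinite data, and it makes (1) vacuous once the per-step error reaches order $H^{-2}$.

Their algorithm starts from the return that the model predicts, so it inherits the model's bias. We use the model only to decide where in the data a wrong value function would be exposed. A rough model suffices for that task.

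We make three contributions.

- **Relative errors.** Theorem 3 removes the floor and does not use $\hat\mu$. It keeps the optimal rate for per-step errors up to order $H^{-1/2}$.
- **Arbitrary errors.** Theorem 5 works in the setting of (1). The model error enters through its square, the coverage term improves by up to a factor $H$, and the statistical term improves by $\sqrt H$.
- **Lower bounds.** Theorem 7 shows that the threshold $H^{-1/2}$ and these three terms are of the right order. It also shows that the factor $H^2$ in (1) cannot be reduced while the error is measured by $\epsilon_\rho$.

## 2 Related Works

The closest result is (1), and we know of no later improvement under local misspecification. Uehara and Sun (2021) and Wang et al. (2024) assume that the model class contains the truth. Bhardwaj et al. (2023) allow global misspecification, and Amortila et al. (2024) prevent distribution shift from amplifying a uniform regression error. Both bounds retain an approximation term.

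Value realizability and coverage do not suffice by themselves (Foster et al. 2022; Jia et al. 2024). Model-free guarantees therefore add an assumption such as Bellman completeness or realizable importance weights (Zanette and Wainwright 2022; Zhu et al. 2023). Even under completeness, the worst-case error is of order $H/\sqrt n$ (Xi and Xie 2026). We make neither assumption.

| Bound | Model error | Error in $\hat\mu$ | Statistical error |
|---|---|---|---|
| Dong et al. (2023) | $H^2\,\mathrm{TV}$ | $H\zeta\,\mathrm{TV}$ | $\tilde O(H\sqrt{\zeta/n})$ |
| Theorem 5, any error | $H^2\,\mathrm{Hel}^2$ | $H\zeta\,\mathrm{Hel}^2$ | $\tilde O(\sqrt{H\zeta/n})$ |
| Theorem 3, $\beta\le(18H)^{-1/2}$ | $0$ | $\hat\mu$ not used | $\tilde O(\sqrt{H\zeta/n})$ |

*Table 1: Error terms for deterministic policies, realizable values and a covered comparator.*

Several of our tools have precedents.

- Pairwise comparison of value functions is due to Xie and Jiang (2021). Liu et al. (2025) develop it, and also use candidate models to choose signs for Bellman residuals.
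- We use worst-case kernels from robust dynamic programming (Iyengar 2005) and tests by betting (Waudby-Smith and Ramdas 2024). Our pointwise information $I$ resembles a quantity that Xi and Xie (2026) use with a generative model.
- Section 4.3 builds on the value intervals of Jiang and Huang (2020) and the recursive clipping of Huang et al. (2023). Second-order remainders are familiar from doubly robust evaluation of a fixed policy (Kallus and Uehara 2020).
- Lemma 8 is a discounted form of Hellinger subadditivity (Foster et al. 2024).
- The hard instances use hidden subsets as in Foster et al. (2022). Theorem 7(e) is a standard two-point argument (see Rashidinejad et al. 2021).

## 3 Problem Setup

The MDP has countable state and action spaces, discount $\gamma\in(0,1)$, initial state $s_0$ and unknown dynamics $T^\star$. The reward is known and scaled to $[0,1-\gamma]$, so $V_{\max}=1$. We write $\rho_T^\pi$ for the normalized discounted occupancy of $\pi$ under $T$. The occupancy $\rho^\pi$, the values $V^\pi,Q^\pi$ and the return $\eta(\pi)=V^\pi(s_0)$ refer to $T^\star$.

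The data are $n$ independent transitions with $(s,a)\sim\mu$ and $s'\sim T^\star(s,a)$, and $\hat{\mathbb E}$ is their empirical mean. The learner has finite classes $\Pi$ of policies, $\mathcal T$ of models and $\mathcal G$ of $[0,1]$-valued functions. Let $\iota=\log(2|\mathcal G||\mathcal T||\Pi|/\delta)$.

For nonnegative measures put $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Distributions satisfy $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$. The local model errors are

$$\epsilon_\rho(\pi)=\min_{T\in\mathcal T}\mathbb E_{\rho^\pi}\mathrm{TV}(T,T^\star),\qquad h^2(T,\pi)=\mathbb E_{\rho^\pi}\mathrm{Hel}^2(T,T^\star),\qquad h^2(\pi)=\min_{T\in\mathcal T}h^2(T,\pi).$$

To measure coverage, run $\pi$ under $T^\star$ and let $\sigma$ be the first time that $\rho^\pi(s_t,a_t)>\zeta\mu(s_t,a_t)$. Set $\kappa(\pi,\zeta\mu)=\mathbb E[\gamma^\sigma]$, and likewise for other thresholds. The term in (1) is $\epsilon_\mu(\pi)=\rho^\pi\{\rho^\pi>\zeta\hat\mu/2\}$, so

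$$\epsilon_\mu(\pi)\le\kappa(\pi,\zeta\hat\mu/2)\le H\epsilon_\mu(\pi).$$

## 4 Main Results

Let $u$ be the true value function of $\pi$, let $g$ be a candidate, and put $f=u-g$. The Bellman residual of $g$ equals $f-\gamma T^\star f$. If $T^\star$ lies in a known neighborhood of a model, we can bound this residual from below at each point. We then test $g$ only where that bound is positive. Model error affects the power of the test, but it cannot make the test biased against the true value function.

### 4.1 Pessimistic Policy Optimization with Relative Model Error

Write $x=(s,a)$. In this subsection and the next, members of $\mathcal G$ are functions of $x$. We are given $\epsilon_{\mathcal G}\le1/(2H)$ such that every $\pi\in\Pi$ has some $g^\pi\in\mathcal G$ with

$$|g^\pi(s,a)-Q^\pi(s,a)|\le\epsilon_{\mathcal G}\quad\text{whenever }\pi(a|s)>0.$$

For deterministic policies this only requires approximating $V^\pi$.

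**Definition 1.** A model $T$ is *$(\beta,\epsilon)$-accurate at $x$* if some distribution $\tilde T$ satisfies

$$e^{-\beta}T(x)\le\tilde T\le e^{\beta}T(x),\qquad \mathrm{TV}(\tilde T,T^\star(x))\le\epsilon.$$

Let $R=\{x:\rho_T^\pi(x)>0\}$. We write $\epsilon_{\rm out}=\epsilon_{\rm out}(T,\pi,\beta,\epsilon)$ for the $\mu$-mass of the points of $R$ at which $T$ is not $(\beta,\epsilon)$-accurate.

The model may be arbitrarily wrong outside $R$. The learner need not know the tolerances, and uses any finite grid $\mathcal K\subset[0,1/4]\times[0,1]$ of pairs $(\beta,\epsilon)$.

**The tests.** For a policy $\pi$, complete each transition to $x'=(s',a')$ by drawing $a'\sim\pi(s')$. Let $T^\pi(x)$ be the law of $x'$ under $T$. Let $\mathcal P_\beta(x)$ be the set of distributions between $e^{-\beta}T^\pi(x)$ and $e^{\beta}T^\pi(x)$, which is compact in $\ell_1$.

There is one test for each $\pi\in\Pi$, $T\in\mathcal T$, $g,u\in\mathcal G$ and $(\beta,\epsilon)\in\mathcal K$. With $f=u-g$, define

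$$\begin{aligned}
D(x,x')&=r(x)+\gamma g(x')-g(x)-2\epsilon_{\mathcal G},\\
b(x)&=f(x)-\gamma\max_{P\in\mathcal P_\beta(x)}\mathbb E_Pf(x')-2\epsilon-4\epsilon_{\mathcal G},\\
v(x)&=e^\beta\,\mathbb E_{T^\pi(x)}D^2+4\epsilon,\\
I(x)&=\max_{0\le y\le1/4}\{y\,b(x)-2y^2v(x)\}.
\end{aligned}$$

Let $\psi(x)$ be a maximizing $y$ for $x\in R$, and let $\psi=0$ elsewhere. Put $\iota'=\iota+\log(|\mathcal G||\mathcal K|)$. The test *rejects $g$ for $\pi$* if

$$\prod_{i=1}^n\bigl(1+\psi(x_i)D(x_i,x_i')\bigr)\ge e^{\iota'}.$$

**Algorithm 1.**

1. For each $\pi$, run all its tests and let $\mathcal G_\pi$ be the set of functions never rejected.
2. Set $\mathrm{lb}_1(\pi)=\min_{g\in\mathcal G_\pi}\mathbb E_{a\sim\pi(s_0)}g(s_0,a)-\epsilon_{\mathcal G}$, or $-\infty$ if $\mathcal G_\pi$ is empty.
3. Return a maximizer $\hat\pi$ of $\mathrm{lb}_1$.

Appendix A.1 defines events $\mathcal E_1$ and $\mathcal E_2$, each of probability at least $1-\delta$. All omitted proofs are in Appendix A.

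**Lemma 2.** On $\mathcal E_1$, $\mathrm{lb}_1(\pi)\le\eta(\pi)$ for every $\pi\in\Pi$.

### 4.2 Safe Policy Improvement

**Theorem 3.** With probability at least $1-\delta$, the output of Algorithm 1 satisfies the following for all $\pi\in\Pi$, $T\in\mathcal T$, $(\beta,\epsilon)\in\mathcal K$ and $\zeta>0$. With $q=\max\{2,\,1+18H\beta^2\}$,

$$\eta(\hat\pi)\ge\eta(\pi)-15H\epsilon-6H\epsilon_{\mathcal G}-608\left(\frac{H\zeta\iota'}{n}+H\zeta\epsilon_{\rm out}+\kappa(\pi,\zeta\mu)\right)^{1/q}.\tag{2}$$

In particular, suppose that $\epsilon_{\mathcal G}=0$, that $\rho^\pi\le\zeta\mu$, and that some model is $(\beta,0)$-accurate on $R$ with $(\beta,0)\in\mathcal K$. Then the regret tends to zero. If $\beta\le(18H)^{-1/2}$, it is $O(\sqrt{H\zeta\iota'/n})$. When $\mu$ is the occupancy of a behavior policy in $\Pi$, taking $\zeta=1$ gives safe improvement over that policy.

The theorem follows from $\eta(\hat\pi)\ge\mathrm{lb}_1(\hat\pi)\ge\mathrm{lb}_1(\pi)$ and the next lemma.

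**Lemma 4.** On $\mathcal E_1$, $\mathrm{lb}_1(\pi)$ is at least the right side of (2).

The proof has three steps.

1. If $g$ survives its test against $u=g^\pi$, then $I$ has small mean over the accurate points.
2. We construct a potential comparable to $f_+^q$ whose one-step discounted decrease is $O(qI)$. The relative error inflates the potential by a factor $1+O(\beta^2/q)$, which the discount absorbs.
3. Summing along trajectories of $\pi$ bounds $f$ at the initial state.

### 4.3 Safe Policy Improvement with Arbitrary Model Error

A model can also be accurate on average while placing mass on states that never occur. For this case we return to the setting of (1). The class $\mathcal G$ consists of functions of the state, and the learner has an estimate $\hat\mu$, independent of the data, and a threshold $\zeta$. Let $\theta=\sqrt{H\zeta\iota/n}$. We assume $\theta\le1/4$, since Theorem 5 is otherwise trivial.

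**Stopped weights.** Fix $(T,\pi)$. Call $(s,a)$ *light* if $\rho_T^\pi(s,a)\le\zeta\hat\mu(s,a)$. Let $p(s)$ be the probability that $\pi$ takes a light action, and let $K=\{s:p(s)\ge1/2\}$. For $s\in K$, let $\pi'(\cdot|s)$ be $\pi(\cdot|s)$ conditioned on a light action.

A pair is *kept* if it is light and its state is in $K$. Let $\tau$ be the first time a pair is not kept. Define

$$m_T(s)=\mathbb I[s\in K]\,(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_T^\pi(s_t=s,\ \tau\ge t),\qquad w(s,a)=\frac{m_T(s)\pi'(a|s)}{\hat\mu(s,a)},$$

with $w=0$ off the kept pairs and $0/0=0$. Then $w\le2\zeta$ and $\hat\mu w=m_T\pi'$.

**The lower bound.** For $g\in\mathcal G$ and $s\in K$, let

$$\begin{aligned}
\Delta_g(s,a,s')&=p(s)\bigl(r(s,a)+\gamma g(s')\bigr)-g(s),\\
B_g(s)&=\mathbb E_{a\sim\pi',\,s'\sim T}[\Delta_g-2\theta\Delta_g^2],\\
\chi_g(s)&=\min\{4,\ (1+HB_g(s))_+\}.
\end{aligned}$$

The multiplier $\chi_g$ moves weight toward the states where the model predicts a positive residual. Set

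$$\mathrm{lb}_2(T,\pi)=\min_{g\in\mathcal G}\Bigl\{g(s_0)+H\,\hat{\mathbb E}\bigl[w\chi_g(\Delta_g-\theta\Delta_g^2)\bigr]\Bigr\}-16\theta .$$

**Algorithm 2** returns a maximizer $(\hat T,\hat\pi)$ of $\mathrm{lb}_2$.

With $e_g=g-V^\pi$ and $\nu(s)=\sum_a\mu(s,a)w(s,a)$, define

$$\begin{aligned}
\epsilon_V'(T,\pi)&=\min_{g\in\mathcal G}\Bigl((1-\gamma)e_g(s_0)+\mathbb E_\mu\bigl[w\chi_g\,(\gamma p(s)e_g(s')-e_g(s))\bigr]\Bigr)_+,\\
\epsilon_b&=\max_{T,\pi}\sum_{s\in K,\,a}\bigl|\mu(s,a)w(s,a)-\nu(s)\pi'(a|s)\bigr|.
\end{aligned}$$

Like $\epsilon_V$ in (1), $\epsilon_V'$ is a signed local average of $g-V^\pi$, and it vanishes when $V^\pi\in\mathcal G$. The two averages use different weights, and we claim no inequality between them.

The term $\epsilon_b$ vanishes if the policies are deterministic or if $\hat\mu(a|s)=\mu(a|s)$. In general $\epsilon_b\le8\zeta\,\mathrm{TV}(\hat\mu,\mu)$, because each sum is at most $2\sum w|\mu-\hat\mu|$.

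**Theorem 5.** With probability at least $1-\delta$, the output of Algorithm 2 satisfies

$$\begin{aligned}
\eta(\hat\pi)\ge{}&\max_{\pi\in\Pi}\bigl\{\eta(\pi)-1000H^2h^2(\pi)-2\kappa(\pi,\zeta\hat\mu/2)\bigr\}\\
&-468H\zeta\,\mathrm{Hel}^2(\hat\mu,\mu)-42\sqrt{H\zeta\iota/n}-10H\epsilon_b-H\epsilon_V'(\hat T,\hat\pi).
\end{aligned}$$

Apart from the value error, each term is at most a constant times its counterpart in (1). When the Hellinger and total variation errors are comparable, $H^2\epsilon_\rho$ becomes $H^2\epsilon_\rho^2$.

To obtain the theorem, apply part (a) of the next lemma to $(\hat T,\hat\pi)$ and part (b) to the comparator.

**Lemma 6.** On $\mathcal E_2$, every pair $(T,\pi)$ satisfies:

(a) $\mathrm{lb}_2(T,\pi)\le\eta(\pi)+H\epsilon_V'(T,\pi)+4H\epsilon_b$.

(b) $\mathrm{lb}_2(T,\pi)\ge\eta(\pi)-1000H^2h^2(T,\pi)-2\kappa(\pi,\zeta\hat\mu/2)-468H\zeta\,\mathrm{Hel}^2(\hat\mu,\mu)-42\theta-6H\epsilon_b$.

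For deterministic policies and realizable values, both $\mathrm{lb}_1$ and $\mathrm{lb}_2$ are true lower bounds. Maximizing the larger of them gives both guarantees with probability $1-2\delta$.

### 4.4 Illustrative Example and Hard Instances

The floor in (1) belongs to the algorithm as well as to its analysis. Let a risky action at $s_0$ lead to an absorbing state of value $1$ or $0$, each with probability $1/2$. The only model assigns probability $1/2-y$ to the good state, where $y\le1/16$. A safe action, which the model describes exactly, leads to a third absorbing state and has return $\gamma y/2$ below the risky one. Take $\hat\mu=\mu$ uniform, $\zeta=10$ and a realizable $\mathcal G$.

The score of Dong et al. never exceeds the model's predicted return, and it is exact for the safe action. Their algorithm therefore loses $\gamma y/2$ for every $n$. The model is $(4y,0)$-accurate, so the regret of Algorithm 1 with this tolerance tends to zero. More generally, a softmax model whose logits are off by at most $\beta/2$ is $(\beta,0)$-accurate, whatever the number of states.

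The next theorem shows which costs cannot be avoided.

**Theorem 7.** Let $\gamma\ge1/2$ and $n\ge1$, and fix any algorithm that outputs a member of $\Pi$. For each item below there is an instance with two deterministic policies, $|\mathcal T|\le2$, $|\mathcal G|\le4$ and both value functions in $\mathcal G$. On it, with probability at least $1/3$, the regret against the better policy $\pi$ is at least the stated amount.

(a) $\frac18(4n)^{-32/(H\beta^2)}$, although $\rho^\pi\le3\mu$ and some model is $(\beta,0)$-accurate on $R$. Here $\beta\in(0,1/4]$, and the algorithm is given neither $\mu$ nor $\hat\mu$.

In the remaining items the algorithm is given $\hat\mu$. Let $\zeta\ge16$, let $\xi\in(0,1/H]$ be rational, and write $\kappa=\kappa(\pi,\zeta\hat\mu/2)$.

(b) $H\xi/32$, although $\epsilon_\rho(\pi)\le\xi/H$, $\hat\mu=\mu$ and $\kappa=0$.

(c) $H\xi/32$, although $\zeta\,\mathrm{TV}(\hat\mu,\mu)\le4\xi$, $\kappa=0$ and $h(\pi)$ is arbitrarily small.

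(d) $H\xi/32$, although $\kappa\le H\xi$, $\hat\mu=\mu$ and $T^\star\in\mathcal T$.

(e) $\frac1{512}\min\{1,\sqrt{H\zeta/n}\}$, although $\kappa=0$, $\hat\mu=\mu$ and $T^\star\in\mathcal T$.

By (a), the exponent $1/q$ has the right order, and the rate $n^{-1/2}$ is impossible once $H\beta^2>64$. Since $\mathrm{Hel}^2\le2\,\mathrm{TV}$, items (b) to (e) match the model, density, coverage and statistical terms of Theorem 5, up to constants and $\sqrt\iota$.

## 5 Conclusion

The cost of local misspecification depends on its kind. Relative errors up to order $H^{-1/2}$ cost only a constant factor, and larger ones slow the rate without creating a floor. Unrestricted errors cost $H^2h^2$ in the worst case.

Several questions remain. The constants in the upper and lower exponents differ. Theorem 3 needs a known uniform bound on the value error, and we do not claim that the value-error terms or $\epsilon_b$ are optimal. Both algorithms enumerate the function classes, as the algorithm of Dong et al. does.

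## Appendix A: Missing Proofs

### A.1 High Probability Events

For a test of Algorithm 1 put $X=\psi D$. Since $|D|\le2$, we have $|X|\le1/2$. Let $\mathcal E_1$ be the event that

- no test with $\mathbb EX\le0$ rejects, and
- every test with $n\,\mathbb E[X-2X^2]\ge2\iota'$ rejects.

In the first case $\mathbb E\prod_i(1+X_i)\le1$. In the second, $(1+X)^{-1}\le1-X+2X^2$ gives $\mathbb E\prod_i(1+X_i)^{-1}\le e^{-2\iota'}$. By Markov's inequality each test violates its requirement with probability at most $e^{-\iota'}$. A union bound gives $\Pr(\mathcal E_1)\ge1-\delta$.

For Algorithm 2 put $Z=w\chi_g(\Delta_g-\theta\Delta_g^2)$. Let $\mathcal E_2$ be the event that, for all $(T,\pi,g)$,

$$\mathbb E_\mu[w\chi_g(\Delta_g-2\theta\Delta_g^2)]-\frac{16\theta}H\le\hat{\mathbb E}Z\le\mathbb E_\mu[w\chi_g\Delta_g]+\frac{16\theta}H.\tag{3}$$

Take $t=\theta/(16\zeta)$. Since $w\chi_g\le8\zeta$ and $|\Delta_g|\le1$, we have $|tZ|\le1$ and $(tZ)^2\le t\theta w\chi_g\Delta_g^2$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields

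$$\log\mathbb Ee^{\pm tZ}\le\pm t\,\mathbb EZ+t\theta\,\mathbb E[w\chi_g\Delta_g^2].$$

Now $\iota/(tn)=16\theta/H$, so Chernoff's bound and a union bound give $\Pr(\mathcal E_2)\ge1-\delta$.

### A.2 Proof of Lemma 2

At every $x\in R$, the Bellman residual of $g^\pi$ lies in $[-2\epsilon_{\mathcal G},2\epsilon_{\mathcal G}]$. So every test of $g^\pi$ for $\pi$ has $\mathbb E[D\mid x]\le0$ on $R$, and hence $\mathbb EX\le0$. On $\mathcal E_1$ we get $g^\pi\in\mathcal G_\pi$. Therefore $\mathrm{lb}_1(\pi)\le\mathbb E_{a\sim\pi}g^\pi(s_0,a)-\epsilon_{\mathcal G}\le\eta(\pi)$. ∎

### A.3 Proof of Lemma 4

Fix $\pi,T,\beta,\epsilon,\zeta$ and $g\in\mathcal G_\pi$, and consider the test with $u=g^\pi$. Let $A\subseteq R$ be the set where $T$ is $(\beta,\epsilon)$-accurate. Put $\omega=15\epsilon+4\epsilon_{\mathcal G}$. We may assume $H\omega\le1$, since otherwise the claim follows from $\mathrm{lb}_1\ge-\epsilon_{\mathcal G}$.

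For $x\in A$, let $\mathbb E^\star$ and $\tilde{\mathbb E}$ denote expectations over $x'$ when $s'$ is drawn from $T^\star(x)$ and from the $\tilde T$ of Definition 1, respectively. The second law belongs to $\mathcal P_\beta(x)$.

**Step 1: A survivor has little information against it.** For $x\in A$,

$$\mathbb E^\star D=\bigl(r(x)+\gamma\mathbb E^\star u(x')-u(x)\bigr)+f(x)-\gamma\mathbb E^\star f(x')-2\epsilon_{\mathcal G}\ge b(x).$$

Here the first bracket is at least $-2\epsilon_{\mathcal G}$, and $\mathbb E^\star f\le\tilde{\mathbb E}f+2\epsilon$. Also $\mathbb E^\star D^2\le\tilde{\mathbb E}D^2+4\epsilon\le v(x)$.

Hence $\mathbb E[X-2X^2\mid x]$ is at least $I(x)$ on $A$. It is at least $-1$ on $R\setminus A$, and it is zero elsewhere. The test did not reject, so on $\mathcal E_1$

$$\sum_{x\in A}\mu(x)I(x)\le\frac{2\iota'}n+\epsilon_{\rm out}.\tag{4}$$

We also record that, on $A$,

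$$\tilde{\mathbb E}D\ge b(x)-\epsilon,\qquad\tilde{\mathbb E}D^2\ge e^{-2\beta}(v(x)-4\epsilon)\ge v(x)/2-2\epsilon.\tag{5}$$

**Step 2: The potential.** Let $\bar q=q/(q-1)\in(1,2]$ and $c=1/(60q)$. Put

$$F=f-H\omega\in[-2,1],\qquad k=2-cg^2\in[1,2].$$

Define $W=0$ off $R$, and for $x\in R$ let

$$W(x)=\max_{\lambda\ge0}\{\lambda F(x)-\lambda^{\bar q}k(x)\}.$$

The maximizer is $\lambda=(F_+/(\bar qk))^{q-1}\le1$, and $W=\lambda F_+/q$. Thus $(F_+/8)^q\le W\le1$ on $R$. We claim that

$$W(x)-\gamma\mathbb E^\star W(x')\le1440\,q\,I(x)\qquad\text{for }x\in A.\tag{6}$$

Fix $x\in A$, and let $\lambda$ be its maximizer. Let $P$ attain the maximum in $b(x)$. Let $\ell(x')$ be the density of $P$ with respect to the law of $x'$ under $\tilde{\mathbb E}$, with $\ell=0$ off the support of $T^\pi(x)$.

On that support $e^{-2\beta}\le\ell\le e^{2\beta}$. As $\beta\le1/4$, this gives

$$|\ell-1|\le3\beta,\qquad|\ell^{\bar q}-1|\le7\beta,\qquad\tfrac13\le\ell^{\bar q}\le3.$$

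Weighted AM–GM gives $\ell^{\bar q}\le(2-\bar q)\ell+(\bar q-1)\ell^2$. Since $\tilde{\mathbb E}\ell=1$,

$$\tilde{\mathbb E}\ell^{\bar q}\le1+\frac{9\beta^2}{q-1}\le1+\frac1{2H}.\tag{7}$$

The numbers $g(x)+D$ and $g(x')$ differ by at most $2/H$, so their squares differ by at most $8/H$. It follows that $2g(x)D+D^2\le\gamma(g(x')^2-g(x)^2)+9/H$, that is,

$$\gamma k(x')\le\gamma k(x)-c\bigl(2g(x)D+D^2\bigr)+9c/H.\tag{8}$$

Using $14\beta|D|\le D^2/6+294\beta^2$, we have

$$\tilde{\mathbb E}\bigl[\ell^{\bar q}(2g(x)D+D^2)\bigr]\ge M-294\beta^2,\qquad M:=2g(x)\tilde{\mathbb E}D+\tfrac16\tilde{\mathbb E}D^2.$$

The choices of $q$ and $c$ ensure $c(294\beta^2+27/H)\le1/(2H)$. Multiply (8) by $\ell^{\bar q}$, take expectations, and use (7) and $k\ge1$:

$$\gamma\tilde{\mathbb E}[\ell^{\bar q}k(x')]\le k(x)\Bigl(\gamma+\frac1{2H}+\frac1{2H}\Bigr)-cM=k(x)-cM.\tag{9}$$

Now let $Y(x')=\lambda\ell F(x')-(\lambda\ell)^{\bar q}k(x')$. The support of $T^\pi(x)$ lies in $R$, so $Y\le W$ everywhere. Also $Y\in[-10\lambda,2\lambda]$, so $\mathbb E^\star W\ge\tilde{\mathbb E}Y-12\lambda\epsilon$. With (9),

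$$\begin{aligned}
W(x)-\gamma\mathbb E^\star W&\le\lambda\bigl(F(x)-\gamma\mathbb E_PF\bigr)+12\lambda\epsilon-c\lambda^{\bar q}M\\
&=\lambda\bigl(b(x)-\epsilon\bigr)-c\lambda^{\bar q}M.
\end{aligned}$$

By (5), $M\ge2g(x)b(x)+v(x)/12-3\epsilon$. Since $3c\lambda^{\bar q}\le\lambda$,

$$W(x)-\gamma\mathbb E^\star W\le\lambda\bigl(1-2cg(x)\lambda^{\bar q-1}\bigr)b(x)-\frac{c\lambda^{\bar q}v(x)}{12}\le\Bigl(\lambda b(x)-\frac{c\lambda^2v(x)}{12}\Bigr)_+.$$

The last step uses $0\le1-2cg\lambda^{\bar q-1}\le1$ and $\lambda^{\bar q}\ge\lambda^2$. Taking $y=c\lambda/24$ in the definition of $I$ bounds the right side by $24I(x)/c$. This proves (6).

**Step 3: Summing along a trajectory.** The left side of (6) is at most $1$ on $R\setminus A$ and at most $0$ off $R$. Run $\pi$ under $T^\star$ until the time $\sigma$ that defines $\kappa=\kappa(\pi,\zeta\mu)$. All pairs visited before $\sigma$ satisfy $\rho^\pi\le\zeta\mu$. Telescoping and applying (4),

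$$\mathbb EW(x_0)\le\kappa+H\zeta\Bigl(1440q\sum_{A}\mu I+\epsilon_{\rm out}\Bigr)\le2880q\Bigl(\frac{H\zeta\iota'}n+H\zeta\epsilon_{\rm out}+\kappa\Bigr).$$

Jensen's inequality gives $\mathbb EF(x_0)\le8(\mathbb EW(x_0))^{1/q}$, and $(2880q)^{1/q}\le76$ for $q\ge2$. Finally,

$$\mathbb Eg(x_0)-\epsilon_{\mathcal G}\ge\eta(\pi)-2\epsilon_{\mathcal G}-H\omega-\mathbb EF(x_0).$$

Minimizing over $g\in\mathcal G_\pi$ completes the proof. ∎

### A.4 Proof of Lemma 6

**Part (a).** Write $\Delta_g=\Delta_{V^\pi}+\gamma p(s)e_g(s')-e_g(s)$. For $s\in K$,

$$\mathbb E_{\pi',T^\star}\Delta_{V^\pi}=\sum_{a\text{ light}}\pi(a|s)Q^\pi(s,a)-V^\pi(s)\le0.$$

Replacing $\mu w$ by $\nu\pi'$ therefore shows that $\mathbb E_\mu[w\chi_g\Delta_{V^\pi}]\le4\epsilon_b$. Apply the upper bound in (3) to the $g$ that attains $\epsilon_V'$.

**Part (b).** Fix $g$. Abbreviate $m=m_T$, $h=h(T,\pi)$, $\chi=\chi_g$ and $B=B_g$. Define $m^\star$ and $B^\star$ in the same way as $m$ and $B$, with transitions drawn from $T^\star$ but with the same kept pairs. Then $m^\star(s)\le\rho^\pi(s)$ and $B^\star\in[-3/2,1]$. By (3),

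$$H\hat{\mathbb E}Z\ge H\sum_s\nu\chi B^\star-6H\epsilon_b-16\theta.\tag{10}$$

**Step 1: Correcting the weights.** Lemma 8, and the fact that marginalizing cannot increase $\mathrm{Hel}^2$, give

$$\Lambda:=\mathrm{Hel}^2(m,m^\star)+\mathrm{Hel}^2(m,\nu)\le4Hh^2+2\zeta\,\mathrm{Hel}^2(\hat\mu,\mu).$$

Let $U$ be the set of states where $m>0$ and both $m^\star/m$ and $\nu/m$ lie in $[1/2,2]$. Lemma 9 and the inequality $y\le2m+2(\sqrt y-\sqrt m)^2$ give $\sum_{s\notin U}(m^\star+\nu)\le36\Lambda$. Hence

$$\sum_{s\notin U}\nu\chi B^\star\ge\sum_{s\notin U}(1-4\theta g)m^\star B^\star-216\Lambda.\tag{11}$$

On $U$ put $t=(1-4\theta g)m^\star/\nu\in[0,4]$. Since $\chi$ is the projection of $1+HB$ onto $[0,4]$,

$$H(\chi-t)B\ge(\chi-1)(\chi-t)\ge\tfrac12\bigl[(\chi-t)^2-(t-1)^2\bigr].$$

Also $H(\chi-t)(B^\star-B)\ge-\frac12(\chi-t)^2-\frac12H^2(B^\star-B)^2$. Adding the two,

$$H\chi B^\star\ge HtB^\star-\tfrac12(t-1)^2-\tfrac12H^2(B^\star-B)^2.\tag{12}$$

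On $U$ we have $(t-1)^2\le2(m^\star/\nu-1)^2+32\theta^2$ and $\nu(m^\star/\nu-1)^2\le9(\sqrt{m^\star}-\sqrt\nu)^2$. As $\mathrm{Hel}^2(m^\star,\nu)\le2\Lambda$ and $\nu(U)\le2$,

$$\sum_U\nu(t-1)^2\le36\Lambda+64\theta^2.$$

The function $z-2\theta z^2$ has oscillation $2$ on $[-1,1]$, and $\pi'\le2\pi$. So $(B^\star-B)^2\le8\,\mathbb E_{a\sim\pi}\mathrm{Hel}^2(T,T^\star)$. Since $\nu\le4\rho^\pi$ on $U$,

$$\sum_U\nu(B^\star-B)^2\le32h^2.$$

Combining these two bounds with (11) and (12),

$$H\sum_s\nu\chi B^\star\ge H\sum_s(1-4\theta g)m^\star B^\star-234H\Lambda-16H^2h^2-8\theta.\tag{13}$$

**Step 2: Telescoping.** Let $\phi(z)=z-2\theta z^2$. It is concave, and $(1-2\theta)z\le\phi(z)\le z$ on $[0,1]$. For $s\in K$,

$$\phi(g(s)+\Delta_g)-\phi(g(s))\le(1-4\theta g(s))(\Delta_g-2\theta\Delta_g^2).$$

The number $g(s)+\Delta_g$ is the convex combination of $Hr$, $g(s')$ and $0$ with weights $p(1-\gamma)$, $p\gamma$ and $1-p$. Jensen's inequality therefore gives

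$$\phi(g(s))+\mathbb I[s\in K](1-4\theta g(s))B^\star(s)\ge\mathbb E_{\pi,T^\star}\Bigl[\mathbb I[(s,a)\text{ kept}]\bigl((1-2\theta)r+\gamma\phi(g(s'))\bigr)\Bigr].$$

This also holds off $K$, where the right side is zero. Evaluate it at $s_t$, multiply by $\gamma^t\mathbb I[\tau\ge t]$, take expectations and sum over $t$:

$$g(s_0)+H\sum_s(1-4\theta g)m^\star B^\star\ge(1-2\theta)\,\mathbb E\sum_{t<\tau}\gamma^tr_t\ge\eta(\pi)-\mathbb E\gamma^\tau-2\theta.\tag{14}$$

**Step 3: The stopping time.** Let $\tau'$ be the first time a pair is not light. Off $K$, the next action fails to be light with probability above $1/2$. So $\Pr(\tau=t)\le2\Pr(\tau'=t)$.

A pair that is not light satisfies $\rho^\pi>\zeta\hat\mu/2$ or $\rho_T^\pi>2\rho^\pi$. By Lemmas 8 and 9, the second set has $\rho^\pi$-mass at most $24Hh^2$. The discounted probability of hitting a set is at most $H$ times its mass, so

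$$\mathbb E\gamma^\tau\le2\kappa(\pi,\zeta\hat\mu/2)+48H^2h^2.\tag{15}$$

Combine (10), (13), (14) and (15), subtract $16\theta$, and minimize over $g$. ∎

### A.5 Proof of Theorem 7

Each item uses two worlds, A and B, with the same rewards and the same inputs to the learner. Only $s_0$ offers a choice. The safe policy $\pi_S$ moves to an absorbing state $s_c$. The risky policy $\pi_R$ enters one of $N$ *lanes*, from which it may reach a state $z$. From $z$ it moves to an absorbing state, either $s_g$ or $s_b$.

All rewards equal $1-\gamma$, except that $r(s_b)=0$ and $r(s_c)$ places $\eta(\pi_S)$ midway between the returns of $\pi_R$ in the two worlds. The class $\mathcal G$ contains the value functions of both policies in both worlds.

In every construction the inputs are invariant under relabeling the lanes. Suppose that, after a uniformly random relabeling, the two datasets are within total variation $1/3$. Then for some world and labeling the algorithm errs with probability at least $1/3$, and it loses half the gap between the risky returns.

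**Item (a).** Let $d=\beta/4$ and $L=\lceil\log(4n)/(2d)\rceil$. Each lane is a nearest-neighbor walk on the integers below $L$, started at $0$, and level $L$ is the state $z$. The risky action picks a uniform lane.

- In world A every lane steps up with probability $(1+d)/2$, and $z\to s_b$.
- In world B a set $J$ of $\alpha N$ lanes steps up with probability $(1+3d)/2$. The others step up with probability $(1-d)/2$, and $z\to s_g$.

In world B the risky value is $1$ on every lane, so $\mathcal G$ does not reveal $J$. The only model has the lanes of world A and $z\to s_g$. It is $(\beta,0)$-accurate everywhere in world B, and it is exact along $\pi_S$ in world A.

Let $\rho^\circ$ be the occupancy of $\pi_R$ in world B, conditioned on a lane outside $J$. Obtain $\rho_J^\circ$ and $\rho_{\rm all}^\circ$ from it by redrawing the lane uniformly from $J$ and from all lanes, respectively. Set

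$$\mu_A=\tfrac13(\rho^{\pi_S}+2\rho^\circ_{\rm all}),\qquad\mu_B=\tfrac13(\rho^{\pi_S}+\rho^{\pi_R}+\rho_J^\circ).$$

In each world the better policy has occupancy at most $3\mu$.

Replacing $\rho^{\pi_R}$ by $\rho^\circ$ changes $\mu_B$ by at most $\alpha$ in total variation. After this change, half the mass at each level is on $J$, so a sampled step goes up with probability $(1+d)/2$. With lane labels erased, the worlds then differ only on samples at $z$. Each sample is at $z$ with probability at most $(\frac{1-d}{1+d})^L\le e^{-2dL}\le1/(4n)$.

By Lemma 10, the datasets are within $1/4+n\alpha+n^2/(\alpha N)$. This is below $1/3$ for small $\alpha$ and large $N$.

In world A the walk reaches $z$ in expected time $L/d$. Use Jensen's inequality, $\log(1/\gamma)\le2/H$ and $L\le\log(4n)/d$. The gap between the risky returns is at least

$$\gamma^{2+L/d}\ge\tfrac14e^{-2L/(dH)}\ge\tfrac14(4n)^{-32/(H\beta^2)}.$$

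**Items (b) to (e).** Each lane is now a single state. Under $T_\xi$, the risky action picks a uniform lane. Each lane jumps to $z$ with probability $\xi$ and otherwise stays, and $z\to s_b$. The risky return is $1-\mathcal L(\xi)$, where

$$\mathcal L(\xi)=\frac{\gamma^3\xi}{1-\gamma+\gamma\xi}\ge\frac{H\xi}{16},\qquad\mathcal L'(\xi)\ge\frac H{32}\qquad\text{for }\xi\le1/H.$$

Let $\hat\mu$ put mass $1/8$ on each action at $s_0$ and on each of $s_c$ and $s_b$. It spreads mass $4/\zeta$ uniformly over the lanes. The remaining mass goes to $s_b$, except in (e), where it goes to $z$.

In (b) to (d), world A is $T_\xi$ with $\mu=\hat\mu$. There the safe policy is better, covered and modeled exactly. In world B the risky return will be $1$, so the gap is at least $H\xi/16$.

*(b) and (c).* Let $\mathcal T=\{T_0\}$ and $|J|=\alpha N$ with $0<\alpha\le\xi$. In world B the risky action picks a uniform lane outside $J$. Lanes in $J$ jump to $z$, the others stay, and $z\to s_g$. The risky value is again $1$ on every lane.

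The distribution $\mu$ agrees with $\hat\mu$ off the lanes. It gives $J$ a share $\xi$ of the lane mass, uniformly within $J$ and within its complement. The unlabeled data have the same law in both worlds, so Lemma 10 applies for large $N$. In world B,

$$\epsilon_\rho(\pi_R)=\alpha/H,\qquad\mathrm{TV}(\hat\mu,\mu)=4(\xi-\alpha)/\zeta.$$

Each lane has occupancy at most $2/N$, so $\kappa=0$. Take $\alpha=\xi$ for (b), and $\alpha$ arbitrarily small for (c).

*(d).* World B is $T_\xi$ with $z\to s_g$ and $\mu=\hat\mu$, and $\mathcal T$ contains both worlds. The data laws coincide because $\mu(z)=0$. In world B, $\kappa=\mathcal L(\xi)/\gamma\le H\xi$.

*(e).* Take $N=1$, $\mu=\hat\mu$, $\xi_0=1/(2H)$ and $y=\frac14\min\{1,\sqrt{H\zeta/n}\}$. The worlds are $T_{\xi_0}$ and $T_{(1+y)\xi_0}$, both in $\mathcal T$, and every reachable pair is covered. The gap is at least $y/64$. The KL divergence of the second dataset law from the first is at most

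$$n\cdot\frac4\zeta\cdot\frac{y^2\xi_0}{1-\xi_0}\le\frac16.$$

Pinsker's inequality bounds the total variation by $1/3$. ∎

## Appendix B: Helper Lemmas

**Lemma 8.** In the notation of Appendix A.4, $\mathrm{Hel}^2(m,m^\star)\le4Hh^2$ and $\mathrm{Hel}^2(\rho_T^\pi,\rho^\pi)\le4Hh^2$.

*Proof.* In both dynamics, redirect every pair that is not kept to a new absorbing state. Let $o$ and $o^\star$ be the resulting state occupancies. Then $m$ and $m^\star$ are their restrictions to $K$. It suffices to show that $\mathrm{Hel}^2(o,o^\star)\le4Hh^2$, since keeping every pair gives the second claim.

For $x,y\ge0$ define

$$\Gamma(x,y)=(2\sqrt y-\sqrt x)_+^2=\sup_{0<c\le1}\{4(1-c)y-(1/c-1)x\}.$$

As a supremum of linear functions, $\Gamma$ is subadditive and positively homogeneous. For distributions $P$ and $Q$,

$$\sum_{s'}\Gamma\bigl(xP(s'),yQ(s')\bigr)\le\Gamma(x,y)+4y\,\mathrm{Hel}^2(P,Q).$$

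If $x\ge4y$, this follows by decreasing $x$ to $4y$. If $x<4y$, dropping the positive part bounds the sum by $\Gamma(x,y)+2\sqrt{xy}\,\mathrm{Hel}^2(P,Q)$.

Let $S=\sum_s\Gamma(o(s),o^\star(s))\le4$. Apply these properties to the flow equations for $o$ and $o^\star$, using $o^\star\le\rho^\pi$ on the original states. This gives $S\le(1-\gamma)+\gamma S+4\gamma h^2$, so $S\le1+4Hh^2$.

Finally, $(\sqrt x-\sqrt y)^2\le\Gamma(x,y)+x-2y$. Indeed, the right side equals $2(\sqrt x-\sqrt y)^2$ for $x\le4y$, and exceeds the left by $2\sqrt{xy}-3y\ge0$ otherwise. Summing gives $\mathrm{Hel}^2(o,o^\star)\le S-1$. ∎

**Lemma 9.** If $x\ge2y\ge0$, then $x+y\le18(\sqrt x-\sqrt y)^2$.

*Proof.* The ratio $(1+t)/(\sqrt t-1)^2$ decreases for $t>1$ and is below $18$ at $t=2$. The case $y=0$ is immediate. ∎

**Lemma 10.** Consider two i.i.d. datasets of size $n$ in which each sample carries at most one lane label, and each label has probability at most $\varrho$ per sample. Suppose that, with labels erased, their laws are within total variation $\varepsilon$. Then after a uniformly random relabeling their laws are within $\varepsilon+n^2\varrho$.

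*Proof.* Couple the datasets so that their unlabeled versions agree with probability at least $1-\varepsilon$. Each dataset repeats a label with probability at most $n^2\varrho/2$. If the unlabeled versions agree and neither repeats a label, both relabeled datasets carry a uniform tuple of distinct labels. They can then be coupled to coincide. ∎
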